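\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Online to Offline Conversions, Universality under Kinks\\ and the Price of Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a universal method for convex optimization that keeps its accelerated rate and its optimal dependence on the gradient noise when the objective is non-smooth along $k$ unknown directions. These directions cost only an \emph{additive} $\tO(k^2)$ queries. For an $H$-strongly-convex objective that is $\beta$-smooth in the remaining directions, and noise of size $\sigma$, accuracy $\eps$ takes $O(\sigma^2/(H\eps))+\tO(\sqrt{\beta/H}+k^2)$ queries. The method covers all H\"older exponents, general convex objectives and arbitrary convex constraints. Taking $k=d$, every Lipschitz convex function on a set of diameter $D$ in $\reals^d$ can be minimized with $O(\sigma^2D^2/\eps^2)+\tO(d^2)$ queries. In earlier bounds the leading term carries either the squared Lipschitz constant or a factor $d$. We also prove that under noise the exponent of $k$ in the additive term cannot be lower than $8/7$.
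\end{abstract}

\section{Introduction}

The smoothness of an objective is seldom known in advance, so one would like a \emph{universal} method, which exploits whatever smoothness is present. \citet{levy17} obtained such methods by feeding normalized gradients to an online learner and reweighting its iterates. For an $H$-strongly-convex objective with gradients bounded by $G$, his method has error $O(G^2\log T/(HT))$ after $T$ queries. If the objective is $\beta$-smooth and its unconstrained minimizer is feasible, the same method has error $O\big(\frac{G^2}{H}(1+\frac{HT}{\beta})e^{-HT/\beta}\big)$. A stochastic variant, LazySGD, has error $O(G^2\log^2T/(HT))$. Each of these rates has since been brought to its minimax value.

All of these guarantees measure smoothness in the worst direction. A single kink, such as an exact penalty for one linear constraint, places the objective in the non-smooth class. The guarantee is then $G^2/(H\eps)$ queries, however small the noise is. Cutting-plane methods are insensitive to kinks, but their bounds multiply the cost of noise by the dimension. We show that both losses can be avoided at once.

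Our contributions:

\paragraph{Upper bounds:} Suppose that $f$ is H\"older smooth along an unknown subspace of codimension $k$, with no smoothness assumed across it. Algorithm~\ref{alg:outer} attains the optimal complexity of the class that is H\"older smooth in \emph{all} directions, plus $\tO(k^2)$ queries (Thms.~\ref{thm:convex},~\ref{thm:strong}). The result holds for exact and noisy gradients and for minimizers on the boundary of the feasible set. The method uses no function values, and is not told $k$, the subspace or the smoothness parameters. For a convex objective that is $\beta$-smooth outside $k\geq1$ kinked directions, with noise $\sigma\leq G$, the query bounds compare as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
LazySGD \citep{levy17} & $\tO(G^2D^2/\eps^2)$\\
Universal accelerated methods \citep{rodomanov24} & $O(G^2D^2/\eps^2)$\\
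Stochastic cutting planes \citep{marsden25} & $\tO(d\,\sigma^2D^2/\eps^2+d)$\\
Theorem~\ref{thm:convex} & $O\big(\sigma^2D^2/\eps^2+\sqrt{\beta D^2/\eps}\big)+\tO(k^2)$\\
\hline
\end{tabular}
\end{center}

Every convex function qualifies with $k=d$ and $\beta=0$. So even without any structure, the leading term improves by a factor of $\min\{G^2/\sigma^2,d\}$.

\paragraph{Lower bound:} With exact gradients, $d$ kinked directions cost $\tO(d)$ queries, and one might expect $\tO(\sigma^2D^2/\eps^2+d)$ under noise. This is false. No bound of the form $\tO(\sigma^2D^2/\eps^2+d^p)$ holds with $p<8/7$ (Thm.~\ref{thm:lower}).

Our conversion keeps Levy's normalization and weighting, and uses a learner that also adapts its metric. The main new step is to learn the metric from products of \emph{two independent} samples of a gradient difference. Kinks then shrink the learner's steps, while noise changes the metric by at most a constant factor, in any dimension.

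Sections~\ref{sec:convex} and~\ref{sec:strong} treat convex and strongly-convex objectives. Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:ext} covers unbounded noise and minibatches, and Section~\ref{sec:disc} lists what remains open. Full proofs are in the appendices.

\subsection{Related Work}

Optimal universal methods for H\"older smooth convex functions are due to \citet{lan15} and \citet{nesterov15}. Versions that also adapt to noise appear in \citet{kavis19,cutkosky19,joulani20,rodomanov24}. For strongly-convex objectives, \citet{ghadimi13} give optimal stochastic rates with known parameters, and \citet{zhao25} accelerate Levy's universal result. With exact gradients and function values, \citet{jiang26} and \citet{kuruzov26} attain the optimal rates for all H\"older exponents without knowing the growth modulus. All of these concern $k=0$ in our notation, and we claim no new rate in that case.

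Directional structure has been exploited in other settings. \citet{gladin21} nest a fast gradient method inside a cutting-plane method when the non-smooth block of variables is known. \citet{liu23} adapt to the spectrum of quadratics and of functions with Lipschitz Hessians. The closest work on noise is \citet{marsden25}. They obtain $\tO(\sigma^2D^2/\eps^2+d)$ queries for isotropic noise, which has size about $\sigma/\sqrt d$ in every direction. For general noise their bound is $\tO(d\sigma^2D^2/\eps^2+d)$, and they leave open whether the factor $d$ can be removed. We show that it can, but only at the cost of a superlinear additive term.

Our method borrows several tools.
\begin{itemize}
\item Quadratic surrogate losses come from Online Newton Step \citep{hazan07} and MetaGrad \citep{vanerven16}. Dilating the metric along gradient differences goes back to the $r$-algorithm \citep{shor85}.
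\item We accelerate by combining optimism \citep{rakhlin13} with queries at averaged points \citep{cutkosky19,joulani20}. Our partial steps resemble the momentum damping of \citet{carmon22}, and our restarts follow \citet{nn85}.
\item Double sampling is a standard way to remove bias from squares; see \citet{cesa11}. \citet{lattimore23} run Online Newton Step with unbiased, indefinite Hessian estimates in bandit optimization, using a stopping argument similar to ours.
\end{itemize}
The hard function in Section~\ref{sec:lower} is modelled on the one that \citet{marsden22} use for memory lower bounds, which builds on \citet{nemirovski94}.

\subsection{Preliminaries}

\paragraph{Notation:} $\|\cdot\|$ is the Euclidean norm, $C$ is an absolute constant that may change between occurrences, and division by zero gives $+\infty$. The symbol $\tO$ hides polylogarithmic factors in $d$ and $GD/\eps$. For a positive definite matrix $A_t$ we write $\|x\|_t^2=x^\top A_tx$ and $\|g\|_{t,*}^2=g^\top A_t^{-1}g$.

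We minimize a convex $f:\reals^d\to\reals$ over a closed convex set $\K$ of diameter at most $D$. The minimum value is $f^*$, and $\K^*$ is the set of minimizers. We are given $H\geq0$ such that
\begin{equation}\label{eq:growth}
f(x)-f^*\geq\tfrac H2\operatorname{dist}(x,\K^*)^2\qquad\forall x\in\K .
\end{equation}
This follows from $H$-strong-convexity, and always holds with $H=0$.

\paragraph{Oracle:} A query at $x\in\K$ returns $\G(x)=g(x)+\xi$, where $g(x)$ is a fixed subgradient at $x$. The noise $\xi$ is drawn afresh at each call, from a distribution that may depend on $x$, with $\E\xi=0$ and $\|\xi\|\leq\sigma$. The bound $\sigma$ is known, and $\sigma=0$ is the offline setting. Let $G$ be an upper bound on $\sigma$ and on $\|g(x)\|$ over $\K$; the algorithm does not need it. For a target accuracy $\eps$, set
\[
M=\min\{GD,\,G^2/H\},\qquad \ell=\log(2+M/\eps).
\]

\paragraph{Smoothness outside $k$ directions:} Let $\beta\geq0$ and $\nu\in[0,1]$. We call $f$ \emph{$(k,\beta,\nu)$-smooth} if some subspace $V$ of codimension $k$ satisfies
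\begin{equation}\label{eq:smooth}
f(y+v)+f(y-v)-2f(y)\leq\beta\|v\|^{1+\nu}\qquad\forall y\in\K,\ v\in V .
\end{equation}
A $\beta$-smooth function is $(0,\beta,1)$-smooth, a $G$-Lipschitz function is $(0,2G,0)$-smooth, and every function is $(d,0,1)$-smooth. If $f_1$ is $\beta$-smooth, $f_2$ is any convex function and $B\in\reals^{k\times d}$, then $f_1(x)+f_2(Bx)$ is $(k,\beta,1)$-smooth.

\section{Adaptive Normalized Newton Step (AdaNNS)}\label{sec:convex}

We first describe a procedure that halves the optimality gap, and prove a data dependent bound for it. We then evaluate this bound under~\eqref{eq:smooth}, and restart the procedure to reach any accuracy.

The procedure is Algorithm~\ref{alg:inner}. Its online learner holds a center $c_t$ and a metric $A_t$, and predicts $z_t$. The oracle is queried at a point $x_t$ between $z_t$ and a running average $y_t$. A \emph{pilot} sample $h_t$ fixes the weights of the round. Four \emph{fresh} samples then form the loss, so the normalization introduces no bias. The loss involves the affine function
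\[
J_t[a,b](p):=a^\top(x_t-p)-b^\top(x_{t-1}-p).
\]

\begin{algorithm}[t]
\caption{Adaptive Normalized Newton Step (AdaNNS)}
\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Input}: $y_1\in\K$, gap bound $\Delta$, radius $R$, number of rounds $N$
\STATE Set: $\X=\{x\in\K:\|x-y_1\|\leq R\}$, \ $\gamma=\frac1{\sqrt N}$, \ $\mu=\frac{1}{200\gamma}$, \ $\alpha=\frac{1600}{N}$, \ $\eta=\frac\alpha\Delta$
\STATE Set: $x_0=c_1=y_1$, \ $A_1=I/R^2$, \ $w_0=\eta$, \ $h_0=\G(x_0)$
\FOR{$t=1\ldots N$}
\STATE Predict: $z_t=\argmin_{p\in\X}\big\{2w_{t-1}h_{t-1}^\top p+\frac12\|p-c_t\|_t^2\big\}$
\STATE Query: $x_t=(y_t+\alpha z_t)/(1+\alpha)$, \ $h_t=\G(x_t)$
\STATE Normalize:
\[
w_t=\min\Big\{\eta,\ 2w_{t-1},\ \frac{\gamma}{\|h_t-h_{t-1}\|_{t,*}}\Big\},\qquad
\lambda_t=\min\Big\{w_t,\ \frac{\gamma}{|J_t[h_t,h_{t-1}](c_t)|}\Big\}
\]
\STATE Draw $a_t',a_t''$ from $\G(x_t)$ and $b_t',b_t''$ from $\G(x_{t-1})$, and set
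\[
q_t=\tfrac12\mu\lambda_t^2\,J_t[a_t',b_t']\,J_t[a_t'',b_t''],\qquad A_{t+1}=A_t+\nabla^2q_t
\]
\STATE \textbf{If} $A_{t+1}$ is not positive definite \textbf{then} abort and return $(y_1,0)$
\STATE Update: $c_{t+1}=\argmin_{p\in\X}F_t(p)$, where $F_t(p)=w_ta_t'^\top p+q_t(p)+\frac12\|p-c_t\|_t^2$
\STATE Update: $y_{t+1}=y_t+(w_t/\eta)(x_t-y_t)$
\ENDFOR
\STATE \textbf{Return}: $(\bar x,W)$, where $W=\sum_{t=1}^Nw_t$ and $\bar x=\frac1W\sum_{t=1}^Nw_tx_t$
\end{algorithmic}
\end{algorithm}

The first guarantee needs no smoothness. Let $C_0=50\cdot1600^2$; we make no attempt to optimize constants.

\begin{lemma}\label{lem:data}
Suppose that $f(y_1)-f^*\leq\Delta$ and $\operatorname{dist}(y_1,\K^*)\leq R$. There is an event $\mathcal E$, of probability at least $1-4\exp\big(-N\Delta^2/(C_0\sigma^2R^2)\big)$, on which Algorithm~\ref{alg:inner} does not abort and
\[
f(\bar x)-f^*\leq\frac{400}{\sum_{t=1}^Nw_t}.
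\]
\end{lemma}

\begin{proof}[Proof sketch]
At a minimizer $u$, the value $J_t[g(x_t),g(x_{t-1})](u)$ is a difference of two nonnegative regret terms. Half of the regret therefore pays for the quadratic losses $q_t$. The normalization makes each round cost $O(\gamma^2)$ on average, which is $O(1)$ in total. Since $q_t$ is unbiased, the noise in $A_t$ is a martingale, and we bound it in a relative Frobenius norm. See Appendix~\ref{app:data}.
\end{proof}

When the last term in the definition of $w_t$ is the smallest, the bound reads
$400\sqrt N/\sum_t\|h_t-h_{t-1}\|_{t,*}^{-1}$.
This is the analogue of Levy's harmonic sum bound $\sqrt{2N}D/\sum_t\|g(x_t)\|^{-1}$. Gradients are replaced by their differences, and the Euclidean norm by a learned one. The next lemma shows that the weights are large.

\begin{lemma}\label{lem:weights}
In the setting of Lemma~\ref{lem:data}, let $f$ be $(k,\beta,\nu)$-smooth and suppose that
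\[
N\geq N^*(\Delta,R):=C\Big[1+\Big(\frac{\beta R^{1+\nu}}{\Delta}\Big)^{\frac2{1+3\nu}}+k^2\log^4\Big(2+\frac{GR}\Delta\Big)\Big].
\]
Then $W\geq800/\Delta$ on the event $\mathcal E$.
\end{lemma}

\begin{proof}[Proof sketch]
The weight drops only when a gradient difference is large in the learned norm. Smoothness limits how often this happens within $V$. Apart from $O(\sqrt N)$ exceptions, each remaining drop raises a $k$-dimensional log-determinant by $\Omega(1/\sqrt N)$, so there are $\tO(k\sqrt N)$ of them. Hence at least half of the rounds have full weight. See Appendix~\ref{app:weights}.
\end{proof}

Since $W$ is observed, we can double $N$ until $W\geq800/\Delta$, at which point Lemma~\ref{lem:data} certifies that the gap has halved. This gives Algorithm~\ref{alg:outer}, whose guarantee is proved in Appendix~\ref{app:convex}.

\begin{algorithm}[t]
\caption{Restarted AdaNNS}
\label{alg:outer}
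\begin{algorithmic}
\STATE \textbf{Input}: $y\in\K$, $D$, $H\geq0$, $\sigma\geq0$, accuracy $\eps>0$, confidence $\delta\in(0,1)$
\STATE Set: $G_0=\|\G(y)\|+\sigma$, \ $\Delta=\min\{G_0D,\,2G_0^2/H\}$
\WHILE{$\Delta>\eps$}
\STATE Set: $R=\min\{D,\sqrt{2\Delta/H}\}$, \ $N_0=1+\big\lceil C_0\frac{\sigma^2R^2}{\Delta^2}\log\frac{16\Delta}{\eps\delta}\big\rceil$
\STATE Run $(\bar x,W)=\text{AdaNNS}(y,\Delta,R,N)$ for $N=N_0,2N_0,4N_0,\ldots$ until $W\geq800/\Delta$
\STATE Update: $y\gets\bar x$, \ $\Delta\gets\Delta/2$
\ENDWHILE
\STATE \textbf{Return}: $y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:convex}
With probability at least $1-\delta$, Algorithm~\ref{alg:outer} returns $y\in\K$ with $f(y)-f^*\leq\eps$, and its number of queries $T$ satisfies
\[
T\leq C\Big[\frac{\sigma^2D^2}{\eps^2}\log\frac2\delta+\Big(\frac{\beta D^{1+\nu}}{\eps}\Big)^{\frac2{1+3\nu}}+\ell+k^2\ell^5\Big]
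\]
for every triple $(k,\beta,\nu)$ such that $f$ is $(k,\beta,\nu)$-smooth. In particular, for every convex $f$,
\[
T\leq C\Big[\frac{\sigma^2D^2}{\eps^2}\log\frac2\delta+d^2\ell^5\Big].
\]
\end{theorem}

For constant $\delta$, the first two terms have the order that is known to be optimal already for $k=0$ \citep{ny83,nn85}.

\textbf{One sample Vs two samples:} Had we squared a single sample in $q_t$, as in Online Newton Step, the total bias at the minimizer could be of order $N\mu\eta^2\sigma^2R^2$. At the optimal length $N\asymp\sigma^2R^2/\Delta^2$ this is of order $\sqrt N$, while the analysis can absorb only $O(1)$. With two samples the errors have mean zero, and their sum is smaller by the required factor of $\sqrt N$.

\section{AdaNNS for Strongly Convex Functions}\label{sec:strong}

When $H>0$, the radius in Algorithm~\ref{alg:outer} shrinks with the gap. This yields our main theorem (see Appendix~\ref{app:strong} for the proof).

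\begin{theorem}\label{thm:strong}
Let $H>0$. With probability at least $1-\delta$, Algorithm~\ref{alg:outer} returns $y\in\K$ with $f(y)-f^*\leq\eps$, and
\[
T\leq C\Big[\frac{\sigma^2}{H\eps}\log\frac2\delta+\min\Big\{\ell,\frac1{1-\nu}\Big\}\Big(\frac{\beta^2}{H^{1+\nu}\eps^{1-\nu}}\Big)^{\frac1{1+3\nu}}+\ell+k^2\ell^5\Big]
\]
for every triple $(k,\beta,\nu)$ such that $f$ is $(k,\beta,\nu)$-smooth. In particular, for $\nu=1$,
\[
T\leq C\Big[\frac{\sigma^2}{H\eps}\log\frac2\delta+\Big(1+\sqrt{\frac\beta H}\Big)\ell+k^2\ell^5\Big],
\]
and for every $f$ satisfying~\eqref{eq:growth}, $T\leq C\big[\frac{\sigma^2}{H\eps}\log\frac2\delta+d^2\ell^5\big]$.
\end{theorem}

\textbf{Comparison with \citet{levy17}:} First take $k=0$. Then $\nu=0$ and $\beta=2G$ give $O(\frac{G^2}{H\eps}\log\frac2\delta)$ queries for $\eps\leq M$.\footnote{If $f$ is $G$-Lipschitz only on $\K$, apply the theorem to $p\mapsto\sup_{x\in\K}\{f(x)+g(x)^\top(p-x)\}$. This function is $G$-Lipschitz, equals $f$ on $\K$ and has the same oracle.} This covers the non-smooth rate in his Theorem~3.2 and the rate of LazySGD. The choice $\nu=1$, $\sigma=0$ gives his linear rate with $\sqrt{\beta/H}$ in place of $\beta/H$, wherever the minimizer lies.

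Now add to a smooth objective an arbitrary convex function of $k$ unknown linear forms. His guarantee, like those of the later universal methods, falls back to $G^2/(H\eps)$ or more. Ours retains the leading term $\sigma^2/(H\eps)$, and depends on $G$ only through $\ell$.

\section{A Lower Bound for Stochastic Optimization}\label{sec:lower}

The next theorem shows that noise makes kinks more expensive than they are with exact gradients. Queries are allowed anywhere in $\reals^d$. As before, the oracle returns noisy subgradients only.

\begin{theorem}\label{thm:lower}
For all integers $r\geq2$ and $d\geq2$ with $d\geq Cr^4\log d$, there are a convex set $\K\subset\reals^d$ of diameter $D$ and numbers $\eps,\sigma,G>0$ with
\[
\sigma^2D^2/\eps^2\leq Cr^8\log d,\qquad GD/\eps\leq Cd^2,
\]
for which the following holds. Suppose that a randomized algorithm makes at most $T$ queries and finds an $\eps$-optimal point with probability at least $2/3$, for every $G$-Lipschitz convex function with a global minimizer in $\K$ and every oracle with noise bounded by $\sigma$. Then
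\[
T\geq\frac{dr}{C\log d}.
\]
Consequently, no algorithm attains $\tO(\sigma^2D^2/\eps^2+d^p)$ queries with $p<8/7$.
\end{theorem}

\begin{proof}[Proof sketch]
We hide a chain of $r$ linear pieces in a narrow valley whose tilt is masked by the noise. To see the whole chain, the algorithm must enter the valley at $r$ robustly independent positions. Each position requires $\Omega(d)$ bits of information, and each query supplies $O(\log d)$. See Appendix~\ref{app:lower}.
\end{proof}

\section{Extensions}\label{sec:ext}

\textbf{Unbounded noise:} A variance bound suffices if each pilot sample is replaced by a median estimate (see Appendix~\ref{app:variance} for the proof).

\begin{theorem}\label{thm:variance}
Assume only that $\E\xi=0$ and $\E\|\xi\|^2\leq\sigma^2$. Let $T_0$ be the bound of Theorem~\ref{thm:convex} or~\ref{thm:strong} with $\delta=1/3$. With probability at least $2/3$, a variant of Algorithm~\ref{alg:outer} returns an $\eps$-optimal point after $O(T_0)$ rounds and $O(T_0\log T_0)$ queries.
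\end{theorem}

\textbf{Minibatches:} Averaging $b$ samples replaces $\sigma^2$ by $\sigma^2/b$. Write $T_0=n+S$, where $n$ is the noise term. Choosing $b=\lceil n/S\rceil$ in Theorem~\ref{thm:variance} gives $O(S)$ sequential rounds and $\tO(n+S)$ samples. For example, any Lipschitz strongly-convex problem in $\reals^d$ can be solved in $\tO(d^2)$ rounds with $\tO(\sigma^2/(H\eps)+d^2)$ samples. The number of rounds is polylogarithmic in $1/\eps$, although no smoothness is assumed.

\section{Discussion}\label{sec:disc}

A bounded number of kinked directions does not change the leading terms in the complexity of stochastic convex optimization, and one method attains these terms without knowing the directions.

The additive cost is not settled: its exponent lies between $8/7$ and $2$. When $k=d$ and $\sigma^2D^2/\eps^2$ is below about $d$, cutting-plane methods still have the better bound. Our method takes $\sigma$ and $H$ as inputs, much as LazySGD takes $G$ and $H$, whereas for $k=0$ there are methods that dispense with one or the other. Finally, each round needs a rank-two matrix update and two convex quadratic programs over $\X$, which is more work than a gradient step.

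\appendix

\section{Proofs for Section~\ref{sec:convex} (AdaNNS)}

We use the following variant of an inequality of \citet{pinelis94}, which allows a contraction between steps.

\begin{lemma}\label{lem:conc}
In a Euclidean space let $Y_1=0$ and $Y_{t+1}=Z_t+\zeta_t$ for $t\leq N$. Suppose that $Y_t$ and $Z_t$ are $\F_t$-measurable for a filtration $(\F_t)$, that $\|Z_t\|\leq\|Y_t\|$, and that $\E[\zeta_t|\F_t]=0$. Then the probability that $\max_t\|Y_t\|\geq a$ is
\begin{enumerate}
\item[(a)] at most $2\exp(-a^2/(2Nb^2))$ if $\|\zeta_t\|\leq b$ for all $t$;
\item[(b)] at most $Nb^2/a^2$ if $\E[\|\zeta_t\|^2|\F_t]\leq b^2$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|Y_{t+1}\|^2\leq\|Z_t\|^2+2\langle Z_t,\zeta_t\rangle+b^2$. The inner product has conditional mean zero and absolute value at most $b\|Z_t\|$. The function $s\mapsto\cosh(\lambda\sqrt s)$ is convex and increasing, so
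\[
\E[\cosh(\lambda\|Y_{t+1}\|)\,|\,\F_t]\leq\tfrac12\textstyle\sum_\pm\cosh\big(\lambda(\|Z_t\|\pm b)\big)\leq\cosh(\lambda\|Y_t\|)\,e^{\lambda^2b^2/2}.
\]
Apply the maximal inequality for nonnegative supermartingales with $\lambda=a/(Nb^2)$.

(b) Apply the same inequality to $\|Y_t\|^2+(N+1-t)b^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:data}}\label{app:data}

\begin{proof}
Fix $u\in\K^*\cap\X$. All iterates lie in $\X$, which has diameter at most $2R$. Let
\[
\tau=\frac{\eta\sigma R}{\gamma}=\frac{1600\,\sigma R}{\Delta\sqrt N}.
\]
The claimed failure probability is $4e^{-1/(50\tau^2)}$. This exceeds $1$ when $\tau>1/8$, so we assume $\tau\leq1/8$.

Write $g_t=g(x_t)$, $e_t=g_t-g_{t-1}$ and $\theta_t=w_t/\eta$. Let $\varphi_t$, $\varphi_t'$ and $\varphi_t''$ be $\lambda_tJ_t$ applied to the pairs $[g_t,g_{t-1}]$, $[a_t',b_t']$ and $[a_t'',b_t'']$ respectively. Thus $q_t=\frac\mu2\varphi_t'\varphi_t''$. Let $\F_t$ be the history just before the fresh samples of round $t$, so that $\E[q_t|\F_t]=\frac\mu2\varphi_t^2$. Define the noiseless metric
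\[
\bar A_1=I/R^2,\qquad\bar A_{t+1}=\bar A_t+\mu\lambda_t^2e_te_t^\top,
\]
and the quantities
\begin{gather*}
m_t=w_tg_t^\top(x_t-u)\geq0,\qquad B_t=f(y_t)-f(x_t)-g_t^\top(y_t-x_t)\geq0,\\
r_t=\|z_t-c_t\|_t,\qquad s_t=\|c_{t+1}-c_t\|_t,\qquad
\Psi_t=\tfrac12\|u-c_t\|_t^2+\frac{f(y_t)-f^*}{\Delta}.
\end{gather*}
Call round $t$ \emph{regular} if $\frac12\bar A_t\preceq A_t\preceq\frac32\bar A_t$ and $\|u-c_t\|_t\leq20$. Round $1$ is regular, and $\Psi_1\leq3/2$. Until the last step of the proof, assume that rounds $1,\ldots,t$ are regular.

\paragraph{Size of the losses:}
Regularity gives $\|\xi\|_{t,*}\leq\sqrt2R\|\xi\|$ for every $\xi$. For an affine function $\varphi$, let $|\varphi|_t=\max\{|\varphi(c_t)|,\|\nabla\varphi\|_{t,*}\}$. Replacing $g_t,g_{t-1}$ by oracle answers changes the value of $\varphi_t$ at any point of $\X$ by at most $4\tau\gamma$. It changes $\nabla\varphi_t$ by at most $4\tau\gamma$ in the dual norm. The choice of weights ensures $|\lambda_tJ_t[h_t,h_{t-1}]|_t\leq\gamma$. Hence
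\begin{equation}\label{eq:size}
|\varphi_t|_t,\ |\varphi_t'|_t,\ |\varphi_t''|_t\leq2\gamma,\qquad
w_t\|a_t'-h_t\|_{t,*}\leq\tfrac34\gamma,\qquad
w_t\|a_t'-h_{t-1}\|_{t,*}\leq2\gamma.
\end{equation}
Since $4\mu\gamma^2=\gamma/50$, it follows that
\begin{equation}\label{eq:q}
\|\nabla q_t(p)\|_{t,*}\leq\tfrac{\gamma}{50}(1+\|p-c_t\|_t)\quad\forall p,\qquad A_{t+1}\succeq0.98A_t.
\end{equation}
In particular, the algorithm does not abort in round $t$.

\paragraph{One round:}
The quadratic $F_t$ has Hessian $A_{t+1}$, so $F_t(u)\geq F_t(c_{t+1})+\frac12\|u-c_{t+1}\|_{t+1}^2$. That is,
\[
\tfrac12\|u-c_{t+1}\|_{t+1}^2\leq\tfrac12\|u-c_t\|_t^2+w_ta_t'^\top(u-c_{t+1})+q_t(u)-q_t(c_{t+1})-\tfrac12s_t^2.
\]
The optimality condition for $z_t$ is
\begin{equation}\label{eq:prox}
2w_{t-1}h_{t-1}^\top(z_t-p)\leq(z_t-c_t)^\top A_t(p-z_t)\qquad\forall p\in\X.
\end{equation}
At $p=c_{t+1}$ the right side is at most $r_ts_t-r_t^2\leq s_t^2/4$. Using $0<w_t\leq2w_{t-1}$ and~\eqref{eq:size},
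\[
w_ta_t'^\top(z_t-c_{t+1})\leq s_t^2/4+2\gamma(r_t+s_t).
\]
By~\eqref{eq:q}, $q_t(c_t)-q_t(c_{t+1})\leq\frac\gamma{50}(s_t+s_t^2)$. Also $x_t-y_t=\alpha(z_t-x_t)$, so convexity gives
\[
\frac{f(y_{t+1})-f(y_t)}\Delta\leq\theta_t\frac{f(x_t)-f(y_t)}\Delta=w_tg_t^\top(z_t-x_t)-\frac{\theta_tB_t}\Delta.
\]
Combining these inequalities, we obtain
\begin{equation}\label{eq:step}
\Psi_{t+1}-\Psi_t\leq-m_t-\frac{\theta_tB_t}\Delta+\frac\mu2\big(\varphi_t(u)^2-\varphi_t(c_t)^2\big)+3\gamma(r_t+s_t)-\frac{s_t^2}5+\zeta_t,
\end{equation}
where
\[
\zeta_t=w_t(a_t'-g_t)^\top(u-z_t)+\big(q_t-\tfrac\mu2\varphi_t^2\big)(u)-\big(q_t-\tfrac\mu2\varphi_t^2\big)(c_t).
\]

\paragraph{Bounding the movement terms:}
Clearly $r_1\leq1$. For $t\geq2$ let
\[
\pi=w_{t-1}h_{t-1}-\nabla F_{t-1}(c_t)=w_{t-1}(h_{t-1}-a_{t-1}')-\nabla q_{t-1}(c_t)-A_{t-1}(c_t-c_{t-1}).
\]
By~\eqref{eq:size} and~\eqref{eq:q}, $\|\pi\|_{t-1,*}\leq1.02(s_{t-1}+\gamma)$, and hence $\|\pi\|_{t,*}\leq\frac32(s_{t-1}+\gamma)$. Optimality of $c_t$ gives $\nabla F_{t-1}(c_t)^\top(z_t-c_t)\geq0$. So~\eqref{eq:prox} at $p=c_t$ yields
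\[
r_t^2\leq2w_{t-1}h_{t-1}^\top(c_t-z_t)\leq2\pi^\top(c_t-z_t),
\]
and thus $r_t\leq3(s_{t-1}+\gamma)$. Therefore
\begin{equation}\label{eq:move}
\sum_{i\leq t}\Big[3\gamma(r_i+s_i)-\frac{s_i^2}5\Big]\leq3+\sum_{i\leq t}\Big[12\gamma s_i-\frac{s_i^2}5+9\gamma^2\Big]\leq3+189N\gamma^2=192.
\end{equation}

\paragraph{Bounding the quadratic terms:}
For $t\geq2$ we have $\lambda_t\leq w_t\leq2w_{t-1}$, so $|\varphi_t(u)|\leq m_t+2m_{t-1}$. Regularity and~\eqref{eq:size} give $|\varphi_t(u)|\leq42\gamma$. Hence
\[
\tfrac\mu2\varphi_t(u)^2\leq\tfrac16(m_t+2m_{t-1}).
\]
For $t=1$ we have $|\varphi_1(u)|\leq4\gamma$, so $\frac\mu2\varphi_1(u)^2\leq1/25$. Summing~\eqref{eq:step} now shows that if $\sum_{i\leq t}\zeta_i\leq1$, then
\begin{equation}\label{eq:main}
\Psi_{t+1}+\sum_{i\leq t}\Big[\frac{m_i}2+\frac{\theta_iB_i}\Delta+\frac\mu2\varphi_i(c_i)^2\Big]\leq200.
\end{equation}

\paragraph{Bounding the noise:}
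In a regular round, for every $p\in\X$,
\[
\big|q_t(p)-\tfrac\mu2\varphi_t(p)^2\big|\leq\mu\cdot4\tau\gamma\cdot2\gamma(1+\|p-c_t\|_t)=\tfrac{\tau\gamma}{25}(1+\|p-c_t\|_t).
\]
Thus $|\zeta_t|\leq2\tau\gamma+\frac{22}{25}\tau\gamma\leq3\tau\gamma$, and $\E[\zeta_t|\F_t]=0$.

Next let $Y_t=\bar A_t^{-1/2}(A_t-\bar A_t)\bar A_t^{-1/2}$ and $L_t=\bar A_{t+1}^{-1/2}\bar A_t^{1/2}$. Then
\[
Y_{t+1}=L_tY_tL_t^\top+\bar A_{t+1}^{-1/2}\big(\nabla^2q_t-\mu\nabla\varphi_t\nabla\varphi_t^\top\big)\bar A_{t+1}^{-1/2}.
\]
Both $\bar A_{t+1}$ and $L_t$ are $\F_t$-measurable, and $L_t$ has operator norm at most $1$. The second summand has conditional mean zero. Since $\bar A_{t+1}^{-1}\preceq\frac32A_t^{-1}$, its Frobenius norm is at most $\frac32\mu\cdot2\cdot4\tau\gamma\cdot2\gamma\leq\tau\gamma$.

Freeze both processes at the first irregular round. Let $\mathcal E$ be the event that $|\sum_{i\leq t}\zeta_i|\leq1$ and $\|Y_{t+1}\|_F\leq1/2$ for all $t$. By Lemma~\ref{lem:conc}(a), it fails with probability at most
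\[
2e^{-1/(18\tau^2)}+2e^{-1/(8\tau^2)}\leq4e^{-1/(50\tau^2)}.
\]
On $\mathcal E$, if rounds $1,\ldots,t$ are regular, then~\eqref{eq:main} and $\|Y_{t+1}\|_F\leq1/2$ make round $t+1$ regular. So all rounds are regular, and~\eqref{eq:main} holds with $t=N$. By Jensen's inequality, $W(f(\bar x)-f^*)\leq\sum_tm_t\leq400$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

\begin{proof}
We work on $\mathcal E$ and keep the notation above. Let $P$ be the orthogonal projection onto $V$, and let $\Lambda=\log(2+GR/\Delta)$. Since $N\eta=1600/\Delta$, it suffices to show that at most $N/2$ rounds have $\theta_t<1$.

Call round $t$ \emph{clipped} if $w_t<\min\{\eta,2w_{t-1}\}$. We have $\theta_0=1$, and $\theta_t=\min\{1,2\theta_{t-1}\}$ in every unclipped round. Therefore
\begin{equation}\label{eq:count}
\#\{t:\theta_t<1\}\leq\sum_{t\text{ clipped}}\big(1+\log_2(1/\theta_t)\big).
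\end{equation}
In a clipped round $w_t\|h_t-h_{t-1}\|_{t,*}=\gamma$, so $w_t\|e_t\|_{t,*}\geq\gamma/2$. By regularity and $\bar A_t\succeq I/R^2$,
\begin{equation}\label{eq:clipped}
w_tR\|e_t\|\geq w_t\sqrt{e_t^\top\bar A_t^{-1}e_t}\geq\gamma/3.
\end{equation}
As $\|e_t\|\leq2G$, this gives $1/\theta_t\leq CGR/\Delta$. So each summand in~\eqref{eq:count} is at most $C\Lambda$. We divide the clipped rounds into three types.

\paragraph{Type (a), $w_tR\|Pe_t\|\geq\gamma/6$:}
Set $B_0=0$. The function $p\mapsto f(p)-f(x_{t-1})-g_{t-1}^\top(p-x_{t-1})$ is at most $B_{t-1}$ at $y_t$. For $t=1$ this holds because $y_1=x_0$. For $t\geq2$ it follows from convexity, as $y_t$ lies between $y_{t-1}$ and $x_{t-1}$. Hence, for $v\in V$,
\[
f(y_t+v)\geq f(y_t)-B_t+g_t^\top v,\qquad f(y_t-v)\geq f(y_t)-B_{t-1}-g_{t-1}^\top v.
\]
Adding these and using~\eqref{eq:smooth} gives $e_t^\top v\leq B_t+B_{t-1}+\beta\|v\|^{1+\nu}$.

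Let $\rho=C_1RN^{-3/2}$ with $C_1=8\cdot601\cdot9600$. Take $v$ in the direction of $Pe_t$ with $\|v\|=\rho\,\theta_t^{-1/2}$, and multiply the last inequality by $\theta_t$. In a round of type~(a), $\theta_t\|Pe_t\|\geq\sqrt N\Delta/(9600R)$. Using $\theta_t\leq2\theta_{t-1}$ and $\nu\leq1$, we get
\[
\frac{C_1\Delta}{9600N}\,\theta_t^{-1/2}\leq\theta_tB_t+2\theta_{t-1}B_{t-1}+\beta\rho^{1+\nu}.
\]
The condition $N\geq N^*$ ensures $N\beta\rho^{1+\nu}\leq\Delta$. By~\eqref{eq:main}, the right sides then sum to at most $601\Delta$. So $\sum\theta_t^{-1/2}\leq N/8$, where the sum is over rounds of type~(a). Since $1+\log_2(1/\theta)\leq2\theta^{-1/2}$ on $(0,1]$, these rounds contribute at most $N/4$ to~\eqref{eq:count}.

If $k=0$, then~\eqref{eq:clipped} shows that every clipped round has type~(a), and we are done. Assume now that $k\geq1$.

\paragraph{Type (b), not of type (a) and $\lambda_t<w_t$:}
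Here $\lambda_t|J_t[h_t,h_{t-1}](c_t)|=\gamma$, so $|\varphi_t(c_t)|\geq\gamma/2$ and $\frac\mu2\varphi_t(c_t)^2\geq\gamma/1600$. By~\eqref{eq:main}, there are at most $C\sqrt N$ such rounds.

\paragraph{Type (c), not of type (a) and $\lambda_t=w_t$:}
Let the columns of $U$ be an orthonormal basis of $V$, and set
\[
\Gamma_t=\log\det\bar A_t-\log\det(U^\top\bar A_tU),
\]
where an empty determinant equals $1$. By the matrix determinant lemma,
\[
\Gamma_{t+1}-\Gamma_t=\log\frac{1+\mu\lambda_t^2\,e_t^\top\bar A_t^{-1}e_t}{1+\mu\lambda_t^2\,\chi_t^2},\qquad
\chi_t=\max\{e_t^\top v:\ v\in V,\ v^\top\bar A_tv\leq1\}.
\]
We have $\chi_t^2\leq e_t^\top\bar A_t^{-1}e_t$, so $\Gamma_t$ never decreases. We also have $\chi_t\leq R\|Pe_t\|$. In a round of type~(c), this and~\eqref{eq:clipped} give
\[
\Gamma_{t+1}-\Gamma_t\geq\log\frac{1+\mu\gamma^2/9}{1+\mu\gamma^2/36}\geq\frac{\gamma}{C}.
\]
On the other hand, $\Gamma_t$ is the log-determinant of a $k\times k$ Schur complement of $\bar A_t$, whose eigenvalues are at most $\lambda_{\max}(\bar A_t)$. Thus
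\[
\Gamma_{N+1}-\Gamma_1\leq k\log\big(1+4N\mu\eta^2G^2R^2\big)\leq Ck\Lambda,
\]
and there are at most $Ck\Lambda\sqrt N$ rounds of type~(c).

Together, types (b) and (c) contribute at most $Ck\Lambda^2\sqrt N$ to~\eqref{eq:count}. This is at most $N/4$ when $N\geq N^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\begin{proof}
Write $R(\Delta)=\min\{D,\sqrt{2\Delta/H}\}$ and $n(\Delta)=\sigma^2R(\Delta)^2/\Delta^2$. Call the values of $\Delta$ that enter the loop \emph{levels}. We have $\|g(y)\|\leq G_0\leq3G$ and $f(y)-f^*\leq G_0\operatorname{dist}(y,\K^*)$. With~\eqref{eq:growth}, this shows that the initial $\Delta$ bounds the initial gap. It is at most $18M$, so there are at most $C\ell$ levels.

Suppose that $f(y)-f^*\leq\Delta$ at the start of a level. Then $\operatorname{dist}(y,\K^*)\leq R(\Delta)$, so Lemma~\ref{lem:data} applies to each run at this level. The probability that $\mathcal E$ fails in one of these runs is at most
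\[
\sum_{i\geq0}4\Big(\frac{\eps\delta}{16\Delta}\Big)^{2^i}\leq\frac{\eps\delta}{2\Delta}.
\]
Otherwise, Lemma~\ref{lem:weights} shows that the doubling stops no later than the first $N\geq N^*(\Delta,R(\Delta))$, and the new point has gap at most $400/W\leq\Delta/2$. The levels exceed $\eps$ and decrease by factors of two, so the failure probabilities sum to at most $\delta$.

A run makes at most $6N$ queries, so a level costs at most $C(N_0+N^*)$. For $\Delta\geq\eps$ we have $n(\Delta)\leq n(\eps)\,\eps/\Delta$ and $GR(\Delta)/\Delta\leq1+M/\eps$. Summing over the levels gives
\begin{equation}\label{eq:total}
T\leq C\Big[n(\eps)\log\frac2\delta+\sum_{\text{levels }\Delta}\Big(\frac{\beta R(\Delta)^{1+\nu}}\Delta\Big)^{\frac2{1+3\nu}}+\ell+k^2\ell^5\Big].
\end{equation}
The events $\mathcal E$ do not depend on $(k,\beta,\nu)$, so this holds for all admissible triples at once. Finally, bound $R(\Delta)$ by $D$. The sum becomes geometric with ratio at most $2^{-1/2}$, which proves the first claim. The second claim is the case $(k,\beta,\nu)=(d,0,1)$.
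\end{proof}

\section{Proofs for Section~\ref{sec:strong} (Strongly Convex Functions)}\label{app:strong}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Use $R(\Delta)^2\leq2\Delta/H$ in~\eqref{eq:total}. Then $n(\eps)\leq2\sigma^2/(H\eps)$, and the summand at level $\Delta$ is at most
\[
2\Big(\frac{\beta^2}{H^{1+\nu}\eps^{1-\nu}}\Big)^{\frac1{1+3\nu}}\Big(\frac\eps\Delta\Big)^{\frac{1-\nu}{1+3\nu}}.
\]
The last factor is at most $1$, and there are at most $C\ell$ levels. Its sum over the levels is also at most $\sum_{i\geq0}2^{-i(1-\nu)/4}\leq C/(1-\nu)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower} (Lower Bound)}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n=\lceil C_2r^4\log d\rceil\leq d/2$ for a large constant $C_2$, and let $m=d-n$. Write points as $(x,y)\in\reals^n\times\reals^m$, and let $\K$ be the product of the two unit balls. Set
\[
\eps=\frac1{8\sqrt r},\quad\kappa=\frac\eps r,\quad a=30r,\quad L=10a\sqrt m,\quad\sigma=2a\sqrt{rn},\quad G=21ad.
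\]
These values satisfy the stated bounds. Independently draw $v_1,\ldots,v_r$ uniformly from the unit sphere of $\reals^n$, and a matrix $\Theta\in\reals^{m\times n}$ with independent $\mathcal N(0,a^2)$ entries. Define
\[
f(x,y)=\max\Big\{\max_{i\leq r}\,(v_i^\top x-i\kappa),\ \ \|Ly-\Theta x\|_\infty-4\eps,\ \ 2\|x\|-3\Big\}.
\]
This is a maximum of $r$ \emph{chain} pieces, $2m$ affine \emph{wall} pieces and one further piece, at most $2d$ pieces in all. The oracle selects the first maximal piece in a fixed order. It returns the gradient of that piece, with $\mathcal N(0,ra^2I_n)$ noise added to the $x$ block.

Suppose that $T\leq mr/(4\log(2d))$, so in particular $T\leq mr\leq d^2$. We may assume that the algorithm makes exactly $T$ queries. To make the noise bounded, replace it by zero whenever its norm exceeds $\sigma$. By symmetry the oracle stays unbiased, and the run changes with probability at most $Te^{-n/2}\leq0.01$. We may therefore analyze Gaussian noise.

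We use one fact about a uniform unit vector $v\in\reals^n$. If $\Pi$ projects onto a fixed subspace of dimension at most $r$, then for large $C_2$,
\begin{equation}\label{eq:sphere}
\Pr\big(\|\Pi v\|>\kappa/20\big)\leq2r\exp\big(-n\kappa^2/(800r)\big)\leq d^{-10}.
\end{equation}
This follows by applying $\Pr(|v^\top e|>s)\leq2e^{-ns^2/2}$ to each vector $e$ of an orthonormal basis.

\paragraph{The instance is admissible:}
Let $x^*=-\sum_iv_i/\|\sum_iv_i\|$. By~\eqref{eq:sphere} and Markov's inequality, with probability at least $0.97$,
\[
|v_i^\top v_j|\leq\frac1{4r}\quad(i\neq j),\qquad\|\Theta x^*\|\leq L,\qquad\|\Theta\|_F\leq10ad.
\]
Then $f$ is $G$-Lipschitz, and $v_i^\top x^*\leq-\frac{3/4}{\sqrt{5r/4}}\leq-4\eps$ for all $i$. So $f$ attains its global minimum $-4\eps$ at $(x^*,\Theta x^*/L)\in\K$.

\paragraph{Success requires $r$ independent visits to the valley:}
A query \emph{discovers} chain piece $i$ if it is the first one at which the oracle selects that piece. Count the output as query $T+1$, which is not answered. Let $\Pi_t$ project onto the span of the $x$ blocks of query $t$ and of all earlier discoveries.

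As long as piece $i$ is undiscovered, this span has dimension at most $r$. Moreover, the queries coincide with those made on the function with piece $i$ deleted, which are independent of $v_i$. By~\eqref{eq:sphere} and a union bound, with probability at least $0.99$,
\begin{equation}\label{eq:hidden}
\|\Pi_tv_i\|\leq\kappa/20\quad\text{for all $t\leq T+1$ and all $i$ not discovered before query $t$.}
\end{equation}
Assume~\eqref{eq:hidden}. A chain piece can be selected only if $\|x\|\leq3$. At such a query, every undiscovered piece has $|v_i^\top x|\leq0.15\kappa$. Hence the pieces are discovered in the order $1,2,\ldots$. On an admissible instance, an $\eps$-optimal output has value at most $-3\eps$, and so has $\|x\|\leq3$. An undiscovered piece would have value at least $-0.15\kappa-\eps>-3\eps$ there. So success requires discovering all $r$ pieces.

Let $(x^i,y^i)$ be the query that discovers piece $i$. This piece is maximal and negative there, so
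\begin{equation}\label{eq:valley}
\|Ly^i-\Theta x^i\|_\infty\leq4\eps\qquad(1\leq i\leq r).
\end{equation}
For $i\geq2$, maximality also gives $v_{i-1}^\top x^i\leq v_i^\top x^i-\kappa\leq-0.85\kappa$. By~\eqref{eq:hidden}, the projection of $v_{i-1}$ onto $\operatorname{span}(x^1,\ldots,x^{i-1})$ has norm at most $\kappa/20$. Since $\|x^i\|\leq3$, we conclude that
\begin{equation}\label{eq:indep}
\operatorname{dist}\big(x^i,\operatorname{span}(x^1,\ldots,x^{i-1})\big)\geq\kappa/2\qquad(2\leq i\leq r).
\end{equation}

\paragraph{Such visits are unlikely:}
Condition on $v_1,\ldots,v_r$ and on the algorithm's random seed. Fix a sequence of $T$ piece labels that contains every chain piece. Consider the \emph{forced run}, in which the oracle answers with these pieces whether or not they are maximal. Define $(x^i,y^i)$ as the query at the first occurrence of chain label $i$.

In the forced run, row $\Theta_j$ is observed only through $T_j$ copies of $\pm\Theta_j$ with Gaussian noise. The counts $T_j$ are fixed and sum to at most $mr$. Given all the answers, the queries are determined, and the rows are independent Gaussian vectors with covariances $a^2(1+T_j/r)^{-1}I_n$.

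Suppose that these queries satisfy~\eqref{eq:indep}. For $i\geq2$, condition further on $\Theta_j^\top x^1,\ldots,\Theta_j^\top x^{i-1}$. Then $\Theta_j^\top x^i$ is Gaussian with standard deviation at least $\frac{a\kappa}2(1+T_j/r)^{-1/2}$. It falls in a given interval of length $8\eps$ with probability at most
\[
\frac{16\eps}{\sqrt{2\pi}\,a\kappa}\sqrt{1+T_j/r}\leq\frac14\sqrt{1+T_j/r}.
\]
By the AM--GM inequality, $\prod_j(1+T_j/r)\leq2^m$. So the forced run satisfies both~\eqref{eq:valley} and~\eqref{eq:indep} with probability at most $(\sqrt2/4)^{m(r-1)}\leq e^{-mr/2}$.

Use the same noise vectors in all runs. The actual run then equals the forced run for its own label sequence. By a union bound, it satisfies~\eqref{eq:valley} and~\eqref{eq:indep} with probability at most $(2d)^Te^{-mr/2}\leq e^{-mr/4}\leq0.01$.

Altogether, the probability that the instance is admissible and the algorithm succeeds is at most $0.03$. By hypothesis it is at least $0.97\cdot\frac23$, a contradiction. Hence $T>mr/(4\log(2d))\geq dr/(C\log d)$.

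For the last claim, let $p<8/7$ and take $r=\lceil d^q\rceil$ with $\max\{0,p-1\}<q<1/7$. Both $r^8$ and $d^p$ are then smaller than $dr$ by a positive power of $d$.
\end{proof}

\section{Proofs for Section~\ref{sec:ext} (Extensions)}\label{app:variance}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Number the pilot calls of the whole algorithm $i=1,2,\ldots$, including the calls that define $G_0$ and each $h_0$. In the $i$-th call, draw $\lceil C\log(1+i)\rceil$ samples. Return one that lies within $4\sigma$ of more than half of them, or an arbitrary one if there is none.

Each sample is within $2\sigma$ of $g(x)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ a majority of the samples have this property in every call. All pilots then have error at most $6\sigma$. We stop the analysis at the first pilot with a larger error, and from now on write $\sigma$ for $6\sigma$.

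In Algorithm~\ref{alg:outer} use $N_0=2+\lceil C_3\,n(\Delta)\sqrt{\Delta/\eps}\rceil$. The values of $\tau^2$ over all runs then sum to at most $C/C_3$, and the values of $N_0$ sum to $O(n(\eps)+\ell)$. We claim that in each run, all rounds are regular and~\eqref{eq:main} holds, except with probability $C\tau^2$. The proof of Lemma~\ref{lem:weights} uses only these facts and the accuracy of the pilots. So for large $C_3$, the argument of Appendix~\ref{app:convex} gives $O(T_0)$ rounds with probability at least $2/3$, and each round uses $O(\log T_0)$ queries.

To prove the claim we follow Appendix~\ref{app:data}. Let
\[
\rho_t'=\frac{2\eta R}\gamma\big(\|a_t'-g_t\|+\|b_t'-g_{t-1}\|\big),
\]
define $\rho_t''$ in the same way, and put $\gamma_t=\gamma(1+\rho_t')(1+\rho_t'')$. Given $\F_t$, the variables $\rho_t'$ and $\rho_t''$ are independent, with second moments at most $16\tau^2$. Hence $\E[(\gamma_t-\gamma)^2|\F_t]\leq C\tau^2\gamma^2$. By Markov's inequality, $\sum_t(\gamma_t-\gamma)^2\leq10^{-4}$ except with probability $C\tau^2$. In that case $\gamma_t\leq1$ for all $t$, since $N\geq2$, and $\sum_t\gamma_t^2\leq1.01^2$.

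In a regular round we still have $|\varphi_t|_t\leq2\gamma$, while $|\varphi_t'|_t\leq2\gamma(1+\rho_t')$ and $|\varphi_t''|_t\leq2\gamma(1+\rho_t'')$. The last two bounds in~\eqref{eq:size}, and then~\eqref{eq:q} and~\eqref{eq:step}, hold with $\gamma_t$ in place of $\gamma$. Likewise $r_t\leq3(s_{t-1}+\gamma_{t-1})$. The bound in~\eqref{eq:move} becomes $3+189\sum_t\gamma_t^2\leq196$, which still gives~\eqref{eq:main}.

Finally, the increments of both noise processes have conditional mean zero and norm at most $C(\gamma_t-\gamma)$. Their conditional second moments are therefore at most $C\tau^2\gamma^2$. By Lemma~\ref{lem:conc}(b), $\mathcal E$ fails with probability at most $C\tau^2$, and the same induction proves the claim.
\end{proof}

\end{document}
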